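\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{Pro}{Proposition}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lemma}[Thm]{Lemma}
\newtheorem{Coro}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}

\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\CR}{\mathrm{CR}}
\newcommand{\SR}{\overline{\mathrm{CR}}}
\newcommand{\Loss}{\mathrm{Loss}}

\title{Online Competition Test: P-value-free False Discovery Rate Control and the Price of Optional Stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
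Knockoff and Target-Decoy filters need all of their statistics before they can reject anything. We construct randomized competition filters that decide on each hypothesis as it arrives, for known and bounded symmetry parameters that may differ across groups. Under basic independence, our investing filter controls the false discovery rate (FDR) at level $\alpha$ at every fixed time. On i.i.d.\ streams whose smallest local FDR $\lambda_0$ is below $\alpha$ by a preset margin, it attains the best discovery rate of any offline filter. Our main result concerns FDR control at all stopping times, including those that depend on which discoveries are false. On an i.i.d.\ stream, the supremum of the rates attainable with probability tending to one is then the offline optimum at a reduced level $\alpha^\dagger$. This level solves $\CR(\lambda_0,\alpha^\dagger)=\alpha$, where $\CR$ is the value of a Chow--Robbins coin-tossing game, provided that $\CR(\lambda_0,\lambda_0)<\alpha$. If $\CR(\lambda_0,\lambda_0)>\alpha$, no positive rate is attainable. The filters that approach this limit remain valid in finite samples when hypotheses are chosen in response to earlier discoveries. Optional stopping is expensive even when $\lambda_0=0$. In a known Gaussian model with signal strength $\beta$ and null proportion above $2\alpha$, the least possible loss among $n$ hypotheses is $n\exp\{-(\beta+o(1))\sqrt{2\log n}\}$ discoveries, against $O(\sqrt n\log n)$ for control at fixed times.
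\end{abstract}

\section{Introduction}

When many hypotheses are tested, the usual error criterion is the false discovery rate (FDR) of \cite{bh}. If $R_n$ of the first $n$ hypotheses are rejected and $V_n$ of these are true nulls, it is
\[
\mathrm{FDR}_n=\EE[\FDP_n],\qquad \FDP_n=\frac{V_n}{1\vee R_n}.
\]

Competition tests control the FDR without p-values. Each hypothesis competes with an artificial control, which produces a score and a win-loss label, and a true null wins with known odds. The Target-Decoy approach \cite{elias,he} and the knockoff filter \cite{bc,candes} are the main examples. Deng and Fu \cite{dengfu} put these methods in one framework and treated groups with different odds; see also \cite{freestone,dengfu2,lee}. All of these filters compute a threshold from the complete data. Deng and Fu observe that competition tests, unlike p-value methods, have no evident way of being updated sequentially, and they leave the online setting open.

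In the online setting, each decision is made on arrival and is final. The analyst may stop at a data-dependent time, or choose the next hypothesis in view of earlier discoveries. The difficulty for competition tests is that one label carries almost no evidence. At even odds, a valid p-value built from one competition falls below $x$ with probability at most $2x$, even under the alternative. The test levels of LORD++ \cite{jm,lordpp} sum to at most $\alpha(1\vee R_n)$. With such p-values it therefore satisfies $\EE R_n\le2\alpha(1+\EE R_n)$, so for $\alpha<1/2$ its expected number of discoveries stays bounded forever. We ask whether any online competition test can match the offline ones, and what it must give up to allow optional stopping.

The closest methods are SAFFRON \cite{saffron} and SupLORD \cite{suplord}, which both descend from alpha-investing \cite{fs}. SAFFRON pays only for large p-values, as we pay only for lost competitions. It earns only from actual rejections, so weak p-values can exhaust its wealth before the first one. For adaptively chosen hypotheses, its standard guarantee concerns a ratio of expectations \cite{zrnic}. SupLORD uses the uniform bounds of \cite{kr} to control $\EE\sup_n\FDP_n$, and hence the FDR at stopping times. Later work gives such guarantees through e-values and closure \cite{fxr,xfr,deheide}, and improves power under conditional validity \cite{score}. A separate line of work studies power. It uses asymptotic FDR control \cite{gang,hao} or known posterior null probabilities \cite{ao}. We know of no earlier result that identifies the best power compatible with FDR control at all stopping times, for either competition statistics or p-values. Table~\ref{tab} compares the closest methods with ours.

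\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\caption{The proposed filters and the closest online methods.}
\label{tab}
\begin{tabular}{@{}p{0.13\textwidth}p{0.16\textwidth}p{0.17\textwidth}p{0.2\textwidth}p{0.22\textwidth}@{}}
\hline
&\textbf{SAFFRON}&\textbf{SupLORD}&\textbf{Investing filter}&\textbf{Certified filter}\\
\hline
Input&p-values&p-values&Scores and labels&Scores and labels\\
Nulls&Independent&Valid given the past&Basic independence&Valid given the past\\
FDR control&Fixed times&Stopping times&Fixed times&Stopping times\\
Rate on i.i.d.\ streams&Not shown optimal&Not shown optimal&Optimal, under a margin condition&Approaches the optimum, suitably tuned\\
\hline
\end{tabular}
\end{table}

We make three contributions. All of them assume known symmetry parameters that are bounded above and below.

First, we construct the investing filter, which controls the FDR at every fixed time under the basic independence of \cite{dengfu}. Consider an i.i.d.\ stream whose smallest local FDR $\lambda_0$ is below $\alpha$ by a preset margin. With any consistent estimate of the winning probabilities, the filter attains the optimal offline discovery rate. Immediate decisions alone thus cost nothing to first order.

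Second, and mainly, we find the exact first-order cost of optional stopping on i.i.d.\ streams, outside one boundary case (Theorem~\ref{thm:main}). Rates are required to hold with probability tending to one, and stopping times may depend on the null set. The cost is the value of a variant of the $S_n/n$ game of Chow and Robbins \cite{chow}. It lowers the usable level from $\alpha$ to a level $\alpha^\dagger$ satisfying
\[
\alpha^\dagger=\alpha-\lambda_0\{\log(1/\alpha^\dagger)+O(1)\}.
\]
Offline, the critical value of $\lambda_0$ is $\alpha$, a phenomenon studied in \cite{chi}. With immediate decisions and optional stopping it is $(1+o(1))\alpha/\log(1/\alpha)$ as $\alpha\to0$. The converse covers every online filter. The certified filter, which matches it, is valid even for adaptively chosen hypotheses.

Third, for a known i.i.d.\ law and horizon $n$ with a binding FDR constraint, we determine the number of discoveries lost to optional stopping, up to a factor $\log n$ and a term of order $\sqrt n\log n$ (Theorem~\ref{thm:rate}). In the Gaussian model used in the simulations of \cite{dengfu}, this number is $n^{1-o(1)}$. Both converses also hold for online procedures based on p-values.

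Section~\ref{sec:frame} sets up the framework. Sections~\ref{sec:invest}, \ref{sec:stop} and~\ref{sec:rate} contain the three contributions in order, and Section~\ref{sec:disc} discusses their limits. The proofs are in the appendices.

\section{Online Competition Test: Framework and Benchmark}
\label{sec:frame}

\subsection{Notation}

Write $[n]=\{1,\dots,n\}$ and $x_+=x\vee0$, and fix $\alpha\in(0,1)$. Hypothesis $j$ comes with a label $L_j\in\{0,1\}$ and a record $Z_j$ in a Euclidean space. The record contains the competition score and may also contain a group index and covariates. The symmetry parameter is $r_j=r(Z_j)$, where $r$ is a known function with $1/\bar r\le r\le\bar r$. We set $\theta_j=1$ if hypothesis $j$ is a true null and $\theta_j=0$ otherwise. The seeds $U_1,U_2,\dots$ are independent uniform variables used for randomization. The letter $C$ denotes a constant that may change from line to line.

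\subsection{Online filters and their validity}

\begin{Def}
An \emph{online competition filter} computes a decision $I_j\in\{0,1\}$ from $(Z_k,L_k,U_k)_{k\le j}$, with $I_j\le L_j$. We write $R_n=\sum_{j\le n}I_j$ and $V_n=\sum_{j\le n}\theta_jI_j$. The time of the $k$th discovery is $\sigma_k\le\infty$, with $\sigma_0=0$.
\end{Def}

\begin{Def}
A stream has \emph{basic independence} if the $\theta_j$ are deterministic, the stream is independent of the seeds, and for every $n$ and every null $j\le n$,
\begin{equation}
\label{eq:basic}
\PP\{L_j=1\mid\mathbf Z_{[n]},\mathbf L_{[n]\setminus\{j\}}\}\le r_j\,\PP\{L_j=0\mid\mathbf Z_{[n]},\mathbf L_{[n]\setminus\{j\}}\}.
\end{equation}
A stream is \emph{sequential} if $(Z_j,L_j,\theta_j,U_j)$ is adapted to a filtration $(\FF_j)$, the seed $U_j$ is independent of $(\FF_{j-1},Z_j,L_j,\theta_j)$, and
\begin{equation}
\label{eq:seq}
\PP\{L_j=1\mid\FF_{j-1},Z_j,\theta_j\}\le\frac{r_j}{1+r_j}\quad\text{on }\{\theta_j=1\}.
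\end{equation}
\end{Def}

Condition~\eqref{eq:basic} is the condition of \cite{dengfu}, with an inequality and with odds that may depend on the record. Taking $n=j$ shows that it implies~\eqref{eq:seq} for the filtration generated by $(Z_j,L_j,U_j)$. In a sequential stream, the next record and even the truth of the next hypothesis may depend on all earlier labels and decisions.

\begin{Def}
A filter is \emph{fixed-time valid} if $\EE\FDP_n\le\alpha$ for every $n$ and every stream with basic independence. It is \emph{stopping valid} if $\EE\FDP_\tau\le\alpha$ for every such stream and every bounded stopping time $\tau$ of $(Z_j,L_j,U_j)$. It is \emph{adaptively valid} if $\EE\FDP_n\le\alpha$ for every $n$ and every sequential stream.
\end{Def}

As in \cite{suplord,fxr,deheide}, stopping validity ranges over all pairs of a distribution and a stopping time. The stopping time may therefore use the null set. This covers an analyst who validates each discovery and then decides whether to go on.

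\begin{Pro}
\label{pro:basic}
Adaptive validity implies stopping validity, which implies fixed-time validity. If $\alpha<r(z)/(1+r(z))$ for all $z$, then a fixed-time valid filter that does not use its seeds never rejects anything.
\end{Pro}

Randomization is thus unavoidable at the usual levels.

\subsection{The offline benchmark}

For a law $P$ of $(Z,L)$, let $p(z)=\PP\{L=1\mid Z=z\}$ and define
\[
\lambda(z)=\frac{r(z)(1-p(z))}{p(z)},\qquad\lambda_0=\operatorname*{ess\,inf}\lambda(Z),\qquad\Gamma(t)=\EE\bigl[\{tp-r(1-p)\}_+\bigr].
\]
Functions inside an expectation are evaluated at $Z$. If alternatives always win and nulls have odds exactly $r$, then $\lambda(z)$ is the probability that a winner with record $z$ is null. We call it the local FDR. Note that $\Gamma(t)=\EE[L(t-\lambda)_+]$ is positive exactly when $t>\lambda_0$. In analogy with the oracle of \cite{suncai}, the benchmark rate at level $a$ is
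\[
\rho(a)=\sup\bigl\{\EE[\phi p]:0\le\phi\le1,\ \EE[\phi\,r(1-p)]\le a\,\EE[\phi p]\bigr\}.
\]
It allows any allocation of the error budget among scores, groups and covariates.

\begin{Def}
An \emph{i.i.d.\ stream} consists of independent draws $(Z_j,L_j)$, independent of the seeds, from a law $P$ with $\lambda(Z)\le1$ almost surely. On such a stream, a filter \emph{attains the rate} $y$ if $(y-R_n/n)_+\to0$ in probability. Its loss is $\Loss_n=\EE(n\rho(\alpha)-R_n)_+$.
\end{Def}

The condition $\lambda\le1$ says that winning is nowhere less likely than under the null. Neither measure of power rewards a filter for rejecting everything on a rare event, which can inflate expected power under an FDR constraint \cite{heller}.

\section{Investing Filter}
\label{sec:invest}

\subsection{The competition account}

All our filters use one device. It is an alpha-investing account that is credited for the \emph{probability} of a rejection, whether or not the rejection takes place. Fix $\eta\in(0,1/4)$ and put $w=2\bar r/\eta$. Let $\hat p_j$ be a $[0,1]$-valued estimate of the function $p$, computed from earlier records and labels, and let $\hat\lambda_j=r(1-\hat p_j)/\hat p_j\in[0,\infty]$.

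\begin{Def}
\label{def:account}
An \emph{account at level} $a\in(0,1)$ starts from a wealth $X_0\in(0,1]$. Number the hypotheses given to it by $j=1,2,\dots$, and let $a_0=(1-4\eta)a$ and $t_j(y)=a_0+y/\sqrt j$. Its stake is $\pi_j=\varphi_j(X_{j-1})$, where
\[
\varphi_j(x)=\frac1w\int_{(x-w)_+}^x\one\{\hat\lambda_j(Z_j)\le t_j(y)\}\dd y
=1\wedge\frac{\bigl(x-\sqrt j\,(\hat\lambda_j(Z_j)-a_0)_+\bigr)_+}{w}.
\]
Its wealth evolves by
\[
X_j=X_{j-1}+\pi_j\{aL_j-r_j(1-L_j)\}-\kappa_j,
\]
where the fee satisfies $0\le\kappa_j\le\eta\pi_j\{aL_j+r_j(1-L_j)\}$. Its fractional discovery count is $A_n=\sum_{j\le n}\pi_jL_j$.
\end{Def}

Since $\pi_j\le X_{j-1}/w$, we have $|X_j/X_{j-1}-1|\le\eta$, so the wealth stays positive. A poor account bets a fraction of its wealth on the most promising hypotheses, as in \cite{kelly}. A rich account uses its wealth to set a threshold, as in the drift-plus-penalty method \cite{neely}. The next lemma does not require stationarity.

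\begin{Lemma}
\label{lem:growth}
Let the stream and the fees be adapted to $(\FF_j)$, with $\hat p_j$ measurable with respect to $\FF_{j-1}$. Let $p_j,\Gamma_j,\rho_j$ refer to the conditional law of $(Z_j,L_j)$ given $\FF_{j-1}$, and put $e_j=\EE[|\hat p_j(Z_j)-p_j(Z_j)|\mid\FF_{j-1}]$. If $\Gamma_j(a_0)\ge\gamma>0$ almost surely for all $j$, then
\[
\EE\Bigl(\sum_{j\le n}\rho_j(a)-A_n\Bigr)_+\le C\Bigl\{\sqrt n\log(2n)+\log\frac1{X_0}+\sum_{j\le n}\EE(e_j+\kappa_j)\Bigr\},
\]
where $C$ depends only on $\gamma,\eta,\bar r$.
\end{Lemma}

We call the estimates \emph{consistent} if $n^{-1}\sum_{j\le n}\EE e_j\to0$. By Stone's theorem \cite{stone}, there is a regression estimate whose expected $L^1$ error tends to zero under every law of $(Z,L)$. Training it on any growing deterministic subsample gives consistency on every i.i.d.\ stream.

\subsection{FDR control and optimal power}

\begin{Def}
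Fix a set $\mathcal T$ of training indices, for example the perfect squares. The \emph{investing filter} rejects no hypothesis in $\mathcal T$, and its estimates use no label outside $\mathcal T$. It gives the other hypotheses to an account at level $\alpha$ with
\[
X_0=\alpha\eta,\qquad\kappa_j=\alpha\eta\,(\ee^{-A_{j-1}}-\ee^{-A_j}),
\]
and decides $I_j=L_j\one\{U_j\le\pi_j\}$.
\end{Def}

\begin{Thm}
\label{thm:fixed}
The investing filter is fixed-time valid, whatever the quality of its estimates.
\end{Thm}

The proof combines the monotonicity argument of \cite{jm} with the leave-one-out argument of \cite{bcs}. Monotonicity holds because the stake varies slowly with the wealth, so a richer account never falls behind a poorer one.

\begin{Thm}
\label{thm:power}
Consider an i.i.d.\ stream.
\begin{enumerate}
\item If $\lambda_0<(1-4\eta)\alpha$, the investing filter satisfies
\[
\Loss_n\le C\Bigl\{\sqrt n\log(2n)+|\mathcal T\cap[n]|+\sum_{j\le n}\EE e_j\Bigr\},
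\]
with $C$ independent of $n$. It attains the rate $\rho(\alpha)$ if $\mathcal T$ has density zero and the estimates are consistent.
\item No fixed-time valid filter attains a rate above $\rho(\alpha)$. The same holds for offline rules that reject only hypotheses with label $1$ and control the FDR under basic independence.
\end{enumerate}
\end{Thm}

\section{Optional Stopping and the Certified Filter}
\label{sec:stop}

\subsection{The Chow--Robbins value}

An online filter makes its discoveries one at a time, so it must pass through a phase in which one error makes the FDP large. An analyst can stop there, or wait for the long-run FDP. The following game describes this choice.

\begin{Def}
For $\ell,a\in[0,1]$, let $S_k$ be the number of successes in $k$ independent Bernoulli$(\ell)$ trials. Define
\[
\CR(\ell,a)=\sup_T\EE\Bigl[\frac{S_T}{T}\one\{T<\infty\}+a\one\{T=\infty\}\Bigr],\qquad
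\SR(\ell,a)=\EE\Bigl[a\vee\sup_{k\ge1}\frac{S_k}k\Bigr],
\]
where $T$ ranges over stopping rules with values in $\{1,2,\dots,\infty\}$.
\end{Def}

The case $a=\ell$ is the game of \cite{chow} with a biased coin.

\begin{Pro}
\label{pro:cr}
Both functions are convex, nondecreasing and $1$-Lipschitz in $a$, at least $a$, and continuous in $\ell\in[0,a)$. For $0\le\ell\le a$ and $a>0$,
\[
a+\ell\{\log(1/a)-2\}\le\CR(\ell,a)\le\SR(\ell,a)\le a+\ell\log(1/a).
\]
\end{Pro}

The last bound comes from the integral that also underlies the FDR-linking theorem \cite{su}.

\subsection{Certified discoveries and FDR upper bound}

We first show how to produce a single discovery whose error probability is at most about $\ell$. No assumption about $p$ is needed. An offline guarantee for a single knockoff discovery, obtained by a different randomization, appears in \cite{soloff}.

\begin{Def}
A \emph{certified step} with parameters $(\ell,x_0)$ opens a new account at level $\ell$, with $X_0=x_0$ and no fees. When $L_j=1$, it rejects with probability $h_j=1\wedge\{\pi_j/(1-A_{j-1})\}$. It ends at its first rejection.
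\end{Def}

\begin{Lemma}
\label{lem:step}
In a sequential stream, start a certified step after a stopping time $\sigma$, and let $\sigma'\le\infty$ be the time at which it ends. For every bounded stopping time $\tau$, on $\{\sigma\le\tau\}$,
\[
\PP\{\sigma'\le\tau,\ \theta_{\sigma'}=1\mid\FF_\sigma\}\le\ell\,\PP\{\sigma'\le\tau\mid\FF_\sigma\}+x_0.
\]
\end{Lemma}

Once there are enough discoveries, a time-uniform bound in the spirit of \cite{kr} can take over. For $\delta\in(0,1)$ and integers $i\ge0$, put
\[
u_i=\eta2^{-i},\qquad b_i=\frac{2(1+\bar r)}{u_i}\log\frac{2^{i+1}}\delta,\qquad F(y)=\inf_{i\ge0}(u_iy+b_i)-b_0.
\]
The function $F$ is nondecreasing and $\eta$-Lipschitz on $[0,\infty)$, and $F(0)=0$.

\begin{Def}
A \emph{guarded account} with parameters $(a,\delta)$ is an account at level $a$ with $X_0=1$ and $\kappa_j=F(B_j)-F(B_{j-1})$, where $B_n=\sum_{j\le n}\pi_j\{aL_j+r_j(1-L_j)\}$. It decides $I_j=L_j\one\{U_j\le\pi_j\}$.
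\end{Def}

\begin{Lemma}
\label{lem:guard}
In a sequential stream, start a guarded account after a stopping time $\sigma$. Given $\FF_\sigma$, with probability at least $1-\delta$, its own counts $V',R'$ of false and total discoveries satisfy $V'\le aR'+b_0+1$ at all times. Its first $n$ fees sum to at most $C\sqrt n\log(2n/\delta)$, where $C$ depends only on $\eta,\bar r$.
\end{Lemma}

\begin{Def}
Let $0<\ell<a<1$, and let $M$ be the least positive integer with $\PP\{\mathrm{Bin}(M,\ell)>aM-b_0-1\}\le\delta$. The \emph{certified filter} runs $M$ successive certified steps with parameters $(\ell,\delta/M)$. It then runs a guarded account with parameters $(a,\delta)$ forever. Its estimates may use all past labels.
\end{Def}

\begin{Thm}
\label{thm:cert}
For every sequential stream and every bounded stopping time $\tau$ of $(\FF_j)$, the certified filter satisfies
\[
\EE\FDP_\tau\le\CR(\ell,a)+3\delta,\qquad\EE\sup_n\FDP_n\le\SR(\ell,a)+3\delta.
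\]
With probability at least $1-3\delta$, we have $\FDP_n\le a$ for all $n\ge\sigma_M$. On an i.i.d.\ stream with $\lambda_0<(1-4\eta)\ell$ and consistent estimates, the filter attains the rate $\rho(a)$.
\end{Thm}

\subsection{The optimal rate under optional stopping}

The next theorem shows that the Chow--Robbins value is a limit for all filters.

\begin{Thm}
\label{thm:main}
Consider an i.i.d.\ stream.
\begin{enumerate}
\item Suppose $\CR(\lambda_0,\lambda_0)<\alpha$, and let $\alpha^\dagger\in(\lambda_0,\alpha]$ be the unique solution of
\[
\CR(\lambda_0,\alpha^\dagger)=\alpha.
\]
No stopping valid filter attains a rate above $\rho(\alpha^\dagger)$. Every rate below $\rho(\alpha^\dagger)$ is attained by an adaptively valid certified filter with suitable $\ell,a,\delta,\eta$.
\item If $\CR(\lambda_0,\lambda_0)>\alpha$, then every stopping valid filter has a positive probability of making only finitely many discoveries. In particular, it attains no positive rate.
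\item Both statements hold with $\SR$ in place of $\CR$ if validity is replaced by $\EE\sup_n\FDP_n\le\alpha$. The converses need this only under basic independence, and the certified filter satisfies it for all sequential streams.
\end{enumerate}
\end{Thm}

Adaptive choice of hypotheses therefore costs no more, to first order, than optional stopping. Proposition~\ref{pro:cr} gives
\[
\ell\{\log(1/\ell)-1\}\le\CR(\ell,\ell)\le\ell\{\log(1/\ell)+1\},
\]
which yields the critical value stated in the introduction. For example, take $\alpha=0.05$ and $\lambda_0=0.02$. The investing filter with $\eta=0.1$ attains the full offline rate. Yet $\CR(0.02,0.02)>0.058$, so no stopping valid filter attains any positive rate.

This loss arises only when immediate decisions and optional stopping are combined. If the first $M$ discoveries may be announced together, Theorem~\ref{thm:cert} gives $\EE\sup_n\FDP_n\le a+3\delta$. When $\lambda_0<\alpha$, every rate below $\rho(\alpha)$ is then attainable again.

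\section{The Loss at a Finite Horizon}
\label{sec:rate}

When $\lambda_0=0$ we have $\alpha^\dagger=\alpha$, and Theorem~\ref{thm:main} shows no first-order loss. The filter must still choose between waiting for a very reliable first discovery and paying for a less reliable one. Define
\[
G(x)=\PP\{L=1,\ \lambda(Z)\le x\},\qquad\varepsilon_n=\inf\{x>0:nxG(x)\ge1\}.
\]
At $x=\varepsilon_n$, the waiting time $1/G(x)$ balances the $nx$ discoveries that such an error probability costs later.

\begin{Thm}
\label{thm:rate}
Consider an i.i.d.\ stream with $\lambda_0<\alpha$ and $\EE[L\lambda]>\alpha\EE L$, so that rejecting all winners is infeasible. Let $\Loss_n^*$ be the infimum of $\Loss_n$ over stopping valid filters, which may depend on $P$ and $n$. There are $c,C>0$, independent of $n$, such that for all large $n$,
\[
c\,n\varepsilon_n-C\sqrt n\ \le\ \Loss_n^*\ \le\ C(n\varepsilon_n+\sqrt n)\log n.
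\]
The upper bound is achieved by a filter with $\EE\sup_k\FDP_k\le\alpha$ for every sequential stream.
\end{Thm}

For instance, if $G(x)\asymp x^s$ near zero with $s>1$, the loss is $n^{s/(1+s)}$ up to a factor $\log n$. We now apply the theorem to the first simulation model of \cite{dengfu}.

\begin{Coro}
\label{coro:gauss}
Let $Y\sim\varpi\mathrm N(0,1)+(1-\varpi)\mathrm N(\beta,1)$ and $\tilde Y\sim\mathrm N(0,1)$ be independent, with $\beta>0$ and $2\alpha<\varpi<1$. Take $Z=|Y|\vee|\tilde Y|$, $L=\one\{|Y|>|\tilde Y|\}$ and $r=1$. Then
\[
\Loss_n^*=n\exp\bigl\{-(\beta+o(1))\sqrt{2\log n}\bigr\}.
\]
The fixed-time valid investing filter with $\hat p_j=p$ and $\mathcal T=\emptyset$ has $\Loss_n=O(\sqrt n\log n)$.
\end{Coro}

The converses in Theorems~\ref{thm:main} and~\ref{thm:rate} are not caused by the absence of p-values. In an i.i.d.\ two-group model with uniform null p-values, let $Z$ be the p-value, let $L\equiv1$, and let $\lambda(Z)$ be the posterior null probability. Replace $r(1-p)$ by $p\lambda$ in the definitions of $\Gamma$ and $\rho$. The converse proofs then apply unchanged to every online procedure with immediate decisions that has the corresponding validity for independent p-values.

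\section{Conclusion and Discussion}
\label{sec:disc}

Competition tests can be run online with finite-sample FDR control. On i.i.d.\ streams with a margin, they keep the offline discovery rate when the FDR is assessed at fixed times. When it is assessed at all stopping times, the first few discoveries limit the level at which all later ones can be made. The Chow--Robbins value measures this effect exactly.

Several questions remain open. We have not settled the boundary case $\CR(\lambda_0,\lambda_0)=\alpha$. The parameters needed to approach the optimum depend on the law of the stream, although validity never does. Our converses use stopping times that depend on which discoveries are false, and a smaller class of stopping times may be cheaper. We allow group-specific odds and dependence on the past, but not the arbitrary inter-group dependence studied in \cite{dengfu}. Finally, our constants are not optimized and we report no numerical study, so the practical length of the start-up phase is still to be assessed.

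\appendix

\section{FDR Control and Power of the Investing Filter}

\begin{proof}[Proof of Proposition~\ref{pro:basic}]
Take a stream with basic independence and a stopping time $\tau\le n$. For $j>\tau$, replace both $\theta_j$ and $L_j$ by $0$. Since $\{j>\tau\}\in\FF_{j-1}$, the new stream is sequential. Its FDP at time $n$ is the original $\FDP_\tau$. This proves the first implication, and the second is immediate.

Suppose that a filter without randomization makes its first rejection at time $n$ on some sequence of records and labels. Make these records and the first $n-1$ labels deterministic. Let $n$ be the only null, with $\PP\{L_n=1\}=r_n/(1+r_n)$. Then $\EE\FDP_n=r_n/(1+r_n)>\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
\emph{Step 1: threshold rules.} Fix $j$, condition on $\FF_{j-1}$, and drop the index from $p_j,\hat p_j,\Gamma_j,\rho_j(a),e_j$. For $t\ge a_0$, let $\chi_t=\one\{t\hat p-r(1-\hat p)\ge0\}$, which is the indicator of $\{\hat\lambda_j\le t\}$. Put
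\[
\Pi(t)=\EE[\chi_tp],\qquad\Psi(t)=\EE[\chi_t\{ap-r(1-p)\}].
\]
Wherever $\chi_t\ne\one\{tp-r(1-p)\ge0\}$, we have $|tp-r(1-p)|\le(t+\bar r)|\hat p-p|$. Hence
\begin{equation}
\label{eq:lag}
\Psi(t)+(t-a)\Pi(t)=\EE[\chi_t\{tp-r(1-p)\}]\ge\Gamma(t)-(t+\bar r)e.
\end{equation}
Moreover $\Gamma(t)\ge\gamma$. For $t\ge a$, comparison with any feasible $\phi$ in the definition of $\rho$ gives $\Gamma(t)\ge(t-a)\rho$.

Set $K=w/\gamma$, $c=\gamma/\{2(K+1)\}$ and $\omega(t)=1/\{(t-a)\vee c\}$. Then $(t+\bar r)\omega(t)\le C$. Multiply~\eqref{eq:lag} by $\omega(t)$, and use $(t-a)\Pi(t)\le\gamma/2$ when $t\le a+c$. This gives
\begin{equation}
\label{eq:cases}
\Pi(t)+\omega(t)\Psi(t)\ge
\begin{cases}
K+1-Ce,&a_0\le t\le a+c,\\
\rho-Ce,&t>a+c.
\end{cases}
\end{equation}

\emph{Step 2: a potential.} Define
\[
J_j(x)=\int_0^x\omega(t_j(y))\dd y,\qquad\Lambda(x)=K\log(x\wedge2w).
\]
The derivative $J_j'$ lies in $(0,1/c]$ and has Lipschitz constant $1/(c^2\sqrt j)$. Also $J_j(x)$ is nondecreasing in $j$. Since $\omega(t_j(y))\le3/\{c(1+y/\sqrt j)\}$, we have $J_j(x)\le C\sqrt j\log(1+x)$. Let
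\[
\Delta_j=\pi_jL_j+J_j(X_j)-J_j(X_{j-1})+\frac{\kappa_j}c+\Lambda(X_j)-\Lambda(X_{j-1}).
\]
The bounds $|X_j-X_{j-1}|\le2\bar r$ and $|X_j/X_{j-1}-1|\le\eta$ show that $|\Lambda(X_j)-\Lambda(X_{j-1})|\le K$ and $|\Delta_j|\le C$. We claim that
\begin{equation}
\label{eq:drift}
\EE[\Delta_j\mid\FF_{j-1}]\ge\rho-C(e+j^{-1/2}).
\end{equation}
If $3w/\sqrt j>c$, this follows from boundedness by enlarging $C$. So assume $3w/\sqrt j\le c$ and write $x=X_{j-1}$. A Taylor expansion gives
\[
J_j(X_j)-J_j(x)+\kappa_j/c\ge J_j'(x)\,\pi_j\{aL_j-r_j(1-L_j)\}-Cj^{-1/2}.
\]
Insert the integral form of $\pi_j$, and replace $J_j'(x)$ by $J_j'(y)$ inside the integral at a cost $Cj^{-1/2}$. We obtain
\[
\EE[\Delta_j\mid\FF_{j-1}]\ge\frac1w\int_{(x-w)_+}^x(\Pi+\omega\Psi)(t_j(y))\dd y+\EE[\Lambda(X_j)-\Lambda(x)\mid\FF_{j-1}]-Cj^{-1/2}.
\]

If $x\ge3w$, the second term vanishes, and~\eqref{eq:cases} gives~\eqref{eq:drift} because $\rho\le1$.

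If $w\le x<3w$, then $t_j(y)\le a+c$ throughout the integral. The first term is at least $K+1-Ce$ and the second is at least $-K$, which again suffices.

If $x<w$, the first term is at least $-Ce$, and $X_j\le2w$. Write $\pi_j=x\psi/w$, where $\psi\in[0,1]$ is the average of $\chi_{t_j(y)}(Z_j)$ over $y\in(0,x)$. Then $X_j/x\ge1+\zeta$, where
\[
\zeta=\frac\psi w\{(1-\eta)aL_j-(1+\eta)r_j(1-L_j)\},\qquad|\zeta|\le\eta.
\]
We have $\log(1+\zeta)\ge\zeta-\eta|\zeta|$ and $(1-\eta)^2\ge(1-4\eta)(1+\eta)^2$. Therefore
\[
\Lambda(X_j)-\Lambda(x)\ge\frac{(1+\eta)^2}\gamma\,\psi\,\{a_0L_j-r_j(1-L_j)\}.
\]
By~\eqref{eq:lag} and $t_j(y)-a_0\le w/\sqrt j$, the conditional mean of $\psi\{a_0L_j-r_j(1-L_j)\}$ is at least $\gamma-C(e+j^{-1/2})$. This proves~\eqref{eq:drift} in the last case.

\emph{Step 3: summation.} Since $J_j$ is nonnegative and nondecreasing in $j$,
\[
\sum_{j\le n}\Delta_j\le A_n+J_n(X_n)+K\log(2w/X_0)+\frac1c\sum_{j\le n}\kappa_j,
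\]
and $X_n\le n+1$. The martingale $\sum_{j\le n}(\Delta_j-\EE[\Delta_j\mid\FF_{j-1}])$ has $L^1$ norm at most $C\sqrt n$. Combining these facts with~\eqref{eq:drift} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Index by the original times and set $\pi_j=0$ for $j\in\mathcal T$. Let $g(\mu)=\mu+\eta\ee^{-\mu}$, which is increasing and convex on $[0,\infty)$, and let $D_n=\sum_{j\le n}r_j\pi_j(1-L_j)$. Then
\begin{equation}
\label{eq:budget}
\alpha g(A_n)-D_n=X_n>0.
\end{equation}

Fix the records and the training labels. This fixes each function $\varphi_j$, which is nondecreasing and $(1/w)$-Lipschitz. At a time $j\notin\mathcal T$, the state $(X,A)$ is mapped to
\[
\begin{cases}
\bigl(X+\alpha\{g(A+\varphi_j(X))-g(A)\},\ A+\varphi_j(X)\bigr),&L_j=1,\\
\bigl(X-r_j\varphi_j(X),\ A\bigr),&L_j=0.
\end{cases}
\]
Both maps preserve the componentwise order, the first because $g$ is increasing and convex, and the second because $r_j\le w$. The first map dominates the second. Changing $L_j$ from $0$ to $1$ therefore leaves $\pi_k$ unchanged for $k\le j$ and does not decrease it for $k>j$.

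Let $H(\mu)=\int_0^1\ee^{-\mu u}\dd u$, a decreasing function. Take a null $j\in[n]\setminus\mathcal T$, and let $A_n^0$ be the value of $A_n$ computed with $L_j=0$. We have just shown that $\sum_{k\le n,k\ne j}\pi_kL_k\ge A_n^0$. Given the stream, the decisions are independent Bernoulli$(\pi_kL_k)$ variables. Using $1/(1+m)=\int_0^1(1-u)^m\dd u$, we get
\[
\EE\Bigl[\frac{I_j}{1\vee R_n}\Bigm|\mathbf Z_{[n]},\mathbf L_{[n]}\Bigr]=\pi_jL_j\int_0^1\prod_{k\le n,\,k\ne j}(1-u\pi_kL_k)\dd u\le\pi_jL_jH(A_n^0).
\]
The factor $\pi_jH(A_n^0)$ does not depend on $L_j$, and $A_n^0=A_n$ when $L_j=0$. Hence~\eqref{eq:basic} gives
\[
\EE\Bigl[\frac{I_j}{1\vee R_n}\Bigr]\le\EE[r_j\pi_j(1-L_j)H(A_n)].
\]
Summing over the nulls and using~\eqref{eq:budget}, we find $\EE\FDP_n\le\alpha\EE[g(A_n)H(A_n)]$. Finally, $g(\mu)H(\mu)=1-\ee^{-\mu}+\eta\ee^{-\mu}H(\mu)\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}(1)]
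Apply Lemma~\ref{lem:growth} to the hypotheses outside $\mathcal T$, with $\gamma=\Gamma((1-4\eta)\alpha)>0$. The fees sum to at most $\alpha\eta$. The difference between the actual and fractional discovery counts is a martingale with $L^1$ norm at most $\sqrt n$. The training indices cost at most $|\mathcal T\cap[n]|$.
\end{proof}

Part (2) is proved in Appendix~\ref{app:conv}.

\section{FDR Control and Power of the Certified Filter}

\begin{proof}[Proof of Proposition~\ref{pro:cr}]
For a fixed rule $T$, the expected payoff is affine in $a$ with slope in $[0,1]$, and $T=\infty$ pays $a$. This gives the claims about $a$ for $\CR$, and they are clear for $\SR$.

Restrict $T$ to $\{1,\dots,m,\infty\}$, or restrict the supremum in $\SR$ to $k\le m$. By coupling the first $m$ trials, the restricted value is $m$-Lipschitz in $\ell$. For $\ell<a$, it differs from the full value by at most
\[
\PP\{S_k>ak\text{ for some }k>m\}\le\sum_{k>m}\ee^{-2k(a-\ell)^2}.
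\]
This tends to zero locally uniformly in $\ell$, which proves continuity.

Clearly $\CR\le\SR$. Since $S_k/k$ is a reversed martingale, $\PP\{\sup_kS_k/k>x\}\le\ell/x$. Integrating over $x\in(a,1)$ gives the upper bound. For the lower bound, stop at the first success if it occurs at some $k\le1/a$, and otherwise never stop. Since $(1-\ell)^{k-1}\ge1-k\ell$ and $\ell\le a$, the expected payoff is
\[
a+\ell\sum_{k\le1/a}(1-\ell)^{k-1}\Bigl(\frac1k-a\Bigr)\ge a+\ell\sum_{k\le1/a}\Bigl(\frac1k-2a\Bigr)\ge a+\ell\{\log(1/a)-2\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
A win that brings $A_j$ to $1$ or more forces a rejection, so $A_j<1$ while the step is running. Let $\Phi_j=X_j/(1-A_j)$ during this time, and let $\Phi_j=\theta_{\sigma'}-\ell$ from time $\sigma'$ on. We first average over the seed only.

If $L_j=1$ and $h_j<1$, the mean of $\Phi_j$ is
\[
h_j(\theta_j-\ell)+(1-h_j)\frac{X_{j-1}+\ell\pi_j}{1-A_{j-1}-\pi_j}=\Phi_{j-1}+h_j\theta_j.
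\]
If $L_j=1$ and $h_j=1$, then $\Phi_j=\theta_j-\ell\le\Phi_{j-1}+h_j\theta_j$. If $L_j=0$, then $\Phi_j\le\Phi_{j-1}-r_jh_j$. The mean increment is thus at most $h_j\{\theta_jL_j-r_j(1-L_j)\}$.

Since $h_j$ is determined by $\FF_{j-1}$ and $Z_j$, condition~\eqref{eq:seq} makes $\Phi$ a supermartingale. It starts at $x_0$ and is bounded below by $-1$. Optional stopping and the inequality $\Phi_\tau\ge(\theta_{\sigma'}-\ell)\one\{\sigma'\le\tau\}$ finish the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:guard}]
Fix $u\in(0,1]$, let $\nu=u/\{2(1+\bar r)\}$, and put
\[
E_j=\exp\Bigl(\nu I_j(\theta_j-a)+\nu\pi_j\{(1-u)aL_j-(1+u)r_j(1-L_j)\}\Bigr).
\]
We show that $\EE[E_j\mid\FF_{j-1},Z_j,\theta_j]\le1$.

Suppose $\theta_j=0$. If $L_j=0$, then $E_j\le1$. If $L_j=1$, its mean over the seed is at most $\exp\{\pi_j(\ee^{-\nu a}-1+\nu a-\nu ua)\}$. This is at most $1$, because $\ee^{-\nu a}-1+\nu a\le\nu^2a^2/2\le\nu ua$.

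Suppose $\theta_j=1$. If $L_j=1$, the mean over the seed is at most
\[
\exp\{\pi_j(\ee^{\nu(1-a)}-1+\nu a)\}\le\exp\{\pi_j(\ee^\nu-1)\}\le(1-\nu)^{-\pi_j}\le1+\frac{\nu\pi_j}{1-\nu}.
\]
If $L_j=0$, the inequality $\ee^{-y}\le1-y/(1+y)$ gives
\[
E_j\le1-\frac{\nu\pi_jr_j(1+u)}{1+\nu(1+u)\bar r}\le1-\frac{\nu\pi_jr_j}{1-\nu},
\]
where the last step uses $\nu(1+u)(1+\bar r)\le u$. By~\eqref{eq:seq}, these two bounds average to at most $1$.

The product of the $E_j$ is therefore a nonnegative supermartingale. Apply Ville's maximal inequality with $u=u_i$ and error probability $\delta2^{-i-1}$, and take a union bound over $i$. With probability at least $1-\delta$, for all $n$,
\[
V_n'-aR_n'+\sum_{j\le n}\pi_j\{aL_j-r_j(1-L_j)\}\le\inf_i(u_iB_n+b_i)=F(B_n)+b_0.
\]
The sum on the left equals $X_n-1+F(B_n)$, and $X_n>0$. This proves the first claim. For the second, use $B_n\le\bar rn$ and choose $i$ with $\sqrt n\le2^i<2\sqrt n$ in the definition of $F$.
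\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
\emph{Stopping times.} Put $v_M(s)=1\wedge(a+\delta)$ if $s\le aM-b_0-1$, and $v_M(s)=1$ otherwise. For $0\le s\le k<M$, define
\[
v_k(s)=\max\Bigl\{\frac s{1\vee k},\ \ell v_{k+1}(s+1)+(1-\ell)v_{k+1}(s)\Bigr\}.
\]
These functions are nondecreasing in $s$ and take values in $[0,1]$. We show by backward induction that
\[
\EE[\FDP_\tau\mid\FF_{\sigma_k}]\le v_k(V_{\sigma_k})+(M-k)\delta/M\quad\text{on }\{\sigma_k\le\tau\}.
\]
For $k=M$ this follows from Lemma~\ref{lem:guard}. For $k<M$, write $s=V_{\sigma_k}$. Given $\FF_{\sigma_k}$, let $q$ be the probability that $\sigma_{k+1}\le\tau$, and let $q_1$ be the probability that this happens with a false discovery. By the induction hypothesis, the conditional expectation is at most
\[
(1-q)\frac s{1\vee k}+q\,v_{k+1}(s)+q_1\{v_{k+1}(s+1)-v_{k+1}(s)\}+(M-k-1)\frac\delta M.
\]
Lemma~\ref{lem:step} gives $q_1\le\ell q+\delta/M$, which completes the induction.

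Now $v_0(0)$ is the value of the coin-tossing game that pays $v_M(S_M)$ if it has not been stopped before trial $M$. Replacing this payoff by $a$ lowers any expected payoff by at most $\delta+\PP\{S_M>aM-b_0-1\}\le2\delta$. Thus $v_0(0)\le\CR(\ell,a)+2\delta$, which proves the first bound.

\emph{Supremum.} For $k\le M$, let $Y_k$ indicate that the $k$th discovery occurs and is false. Letting a deterministic $\tau$ tend to infinity in Lemma~\ref{lem:step} gives $\PP\{Y_k=1\mid Y_1,\dots,Y_{k-1}\}\le\ell+\delta/M$. On an enlarged probability space, $Y_1,\dots,Y_M$ are therefore bounded by independent Bernoulli$(\ell)$ trials, except on an event of probability $\delta$. Exclude also the event $\{S_M>aM-b_0-1\}$ and the failure event of Lemma~\ref{lem:guard}. The remaining event has probability at least $1-3\delta$. On it, $\FDP_n\le\max_{k\le M}S_k/k$ for $n<\sigma_M$, and $\FDP_n\le a$ for $n\ge\sigma_M$.

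\emph{Rate.} For an almost surely finite stopping time $\sigma$, consistency gives
\[
\EE\sum_{j=\sigma+1}^{\sigma+n}e_j\le n\PP\{\sigma>n\}+\sum_{j\le2n}\EE e_j=o(n).
\]
Suppose $\sigma_k<\infty$ almost surely, with $k<M$. If the next account were continued forever, Lemma~\ref{lem:growth} and $\rho(\ell)>0$ would force its fractional count to infinity. The step ends no later than the time at which this count reaches $1$. Hence $\sigma_M<\infty$ almost surely, by induction.

Now apply Lemma~\ref{lem:growth} to the guarded account. Its fees are $o(n)$, and its actual and fractional counts differ by at most $\sqrt n$ in $L^1$. It thus attains the rate $\rho(a)$, and the finite delay $\sigma_M$ does not change the rate.
\end{proof}

\section{Proofs of the Optimality Results}
\label{app:conv}

\subsection{Auxiliary lemmas}

Given an i.i.d.\ stream, generate null indicators independently across $j$ and independently of the seeds. Set $\theta_j=1$ if $L_j=0$, and let $\theta_j\sim\mathrm{Bernoulli}(\lambda(Z_j))$ if $L_j=1$. Then
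\[
\PP\{L=1,\theta=1\mid Z\}=r(1-p)=r\,\PP\{L=0,\theta=1\mid Z\}.
\]
Let $\xi_j$ be further uniform variables, independent of everything else. Conditionally on all $(\theta_j,\xi_j)$, the stream has basic independence. Each validity guarantee holds conditionally, and hence also unconditionally. In particular, a stopping valid filter satisfies $\EE\FDP_\tau\le\alpha$ for every bounded stopping time of $(Z_j,L_j,U_j,\theta_j,\xi_j)$. All converses are proved in this model.

For $y\in(0,\EE L]$, let $t(y)=\inf\{x:G(x)\ge y\}\le1$. Let $\phi_y$ equal $1$ on $\{\lambda<t(y)\}$, $0$ on $\{\lambda>t(y)\}$, and a constant on the remaining set, chosen so that $\EE[\phi_yp]=y$. Put $a(y)=\EE[\phi_yp\lambda]/y$. Then
\begin{equation}
\label{eq:np}
\lambda_0\le a(y)\le t(y),\qquad y\le\rho(a(y)),\qquad\Gamma(t(y))=y\{t(y)-a(y)\}.
\end{equation}

\begin{Lemma}
\label{lem:fdp}
Consider any rule, online or offline, that rejects only hypotheses with label $1$. For $y\in(0,\EE L]$ and $0\le m\le n$, there is a variable $N\ge0$ with $\EE N\le3\sqrt n$ such that
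\[
\FDP_n\ge a(y)+\{t(y)-a(y)\}\frac mn\one\{R_m=0\}-\frac2y\Bigl\{\Bigl(y-\frac{R_n}n\Bigr)_++\frac Nn\Bigr\}.
\]
In particular, if the rule attains the rate $y$, then $\EE(a(y)-\FDP_n)_+\to0$.
\end{Lemma}

\begin{proof}
Write $t=t(y)$, $a=a(y)$ and $\mu=(m/n)\one\{R_m=0\}$, and let
\[
N=\Bigl|V_n-\sum_{j\le n}I_j\lambda(Z_j)\Bigr|+\max_{k\in\{0,m\}}\Bigl|\sum_{k<j\le n}\bigl\{L_j(t-\lambda(Z_j))_+-\Gamma(t)\bigr\}\Bigr|.
\]
The $\theta_j$ are independent given the records, labels and seeds. Variance bounds therefore give $\EE N\le3\sqrt n$. From $I_j(t-\lambda(Z_j))\le L_j(t-\lambda(Z_j))_+$ and~\eqref{eq:np},
\[
V_n\ge tR_n-(1-\mu)ny(t-a)-N.
\]
If $R_n\ge ny/2$, divide by $R_n$ and use $ny/R_n\le1+(2/y)(y-R_n/n)_+$. If $R_n<ny/2$, the asserted lower bound is negative.
\end{proof}

\begin{Lemma}
\label{lem:attack}
Suppose that an online filter has $R_n\to\infty$ almost surely and $\EE(a-\FDP_n)_+\to0$. If it is stopping valid, then $\CR(\lambda_0,a)\le\alpha$. In any case, $\EE\sup_n\FDP_n\ge\SR(\lambda_0,a)$. For $a=\lambda_0$, the second assumption follows from the first.
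\end{Lemma}

\begin{proof}
Put $\theta_j'=\theta_j\one\{\xi_j\lambda(Z_j)\le\lambda_0\}$. Given all records, labels and seeds, the $\theta_j'$ with $L_j=1$ are independent Bernoulli$(\lambda_0)$ variables, and the times $\sigma_k$ are fixed. Hence $S_k=\sum_{i\le k}\theta_{\sigma_i}'$ counts successes in independent Bernoulli$(\lambda_0)$ trials, and $V_{\sigma_k}\ge S_k$. The strong law of large numbers gives the last claim. Also $\sup_n\FDP_n\ge a\vee\sup_kS_k/k$ almost surely, which gives the claim about $\SR$.

Let $T$ be a stopping rule for these trials, and put $\sigma_\infty=\infty$. Then $\sigma_T\wedge n$ is a bounded stopping time, so stopping validity gives
\[
\alpha\ge\EE\Bigl[\frac{S_T}T\one\{\sigma_T\le n\}\Bigr]+a\,\PP\{T=\infty\}-\EE(a-\FDP_n)_+.
\]
Let $n\to\infty$ and take the supremum over $T$.
\end{proof}

We also need a continuity property of the benchmark. For $\lambda_0<a_1\le a'\le a$,
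\begin{equation}
\label{eq:cont}
\rho(a')\ge\rho(a)-\frac{a-a'}{\Gamma(a_1)}.
\end{equation}
To see this, put $s=(a-a')/\Gamma(a_1)$. The claim is trivial if $s>1$. Otherwise, if $\phi$ is feasible at level $a$, then $(1-s)\phi+s\one\{\lambda\le a_1\}$ is feasible at level $a'$.

\subsection{Proofs of theorems}

\begin{proof}[Proof of Theorem~\ref{thm:power}(2)]
An attained rate $y>0$ is at most $\EE L$. Lemma~\ref{lem:fdp} and FDR control give $a(y)\le\alpha$. By~\eqref{eq:np}, $y\le\rho(a(y))\le\rho(\alpha)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In part (1), the function $\CR(\lambda_0,\cdot)$ is continuous, convex and nondecreasing. It is below $\alpha$ at $\lambda_0$ and at least $\alpha$ at $\alpha$. So it equals $\alpha$ at exactly one point $\alpha^\dagger\in(\lambda_0,\alpha]$, is smaller to the left of this point, and is larger to the right.

If a stopping valid filter attains a rate $y>0$, then $R_n\to\infty$ almost surely, because $R_n$ is nondecreasing. Lemmas~\ref{lem:fdp} and~\ref{lem:attack} give $\CR(\lambda_0,a(y))\le\alpha$. Hence $a(y)\le\alpha^\dagger$, and $y\le\rho(\alpha^\dagger)$ by~\eqref{eq:np}.

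Conversely, let $y<\rho(\alpha^\dagger)$. By~\eqref{eq:cont}, there is $a\in(\lambda_0,\alpha^\dagger)$ with $\rho(a)\ge y$. By Proposition~\ref{pro:cr}, there are $\ell\in(\lambda_0,a)$ and $\delta>0$ with $\CR(\ell,a)+3\delta\le\alpha$. Choose $\eta$ with $\lambda_0<(1-4\eta)\ell$ and use consistent estimates. By Theorem~\ref{thm:cert}, the certified filter is adaptively valid and attains $y$.

Part (2) is Lemma~\ref{lem:attack} with $a=\lambda_0$. For part (3), repeat these arguments with the statements about $\SR$ in Proposition~\ref{pro:cr}, Theorem~\ref{thm:cert} and Lemma~\ref{lem:attack}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
For large $n$ we have $1/n\le\varepsilon_n\le1$. Right continuity of $G$ gives $n\varepsilon_nG(\varepsilon_n)\ge1$.

\emph{Lower bound.} The rule $\phi_y$ minimizes $\EE[\phi p\lambda]$ subject to $\EE[\phi p]=y$. Therefore $\rho(\alpha)=\max\{y:a(y)\le\alpha\}$. The function $a(\cdot)$ is continuous, with $a(0+)=\lambda_0<\alpha<a(\EE L)$. So at $y=\rho(\alpha)$ we have $a(y)=\alpha$. By~\eqref{eq:np} and $\Gamma(\alpha)>0$, the number $t=t(y)$ exceeds $\alpha$.

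Take any stopping valid filter. Put $x=\varepsilon_n/2$ and $m=\lfloor nx/4\rfloor$, so that $mG(x)\le1/4$. Let $q=\PP\{R_m=0\}$, and let $\mathcal B$ be the event that $\sigma_1\le m$ and the first discovery is false. With probability at least $3/4$, no winner among the first $m$ hypotheses has local FDR at most $x$. Hence
\[
\PP(\mathcal B)=\EE[\lambda(Z_{\sigma_1})\one\{\sigma_1\le m\}]\ge x\,(3/4-q)_+.
\]
Stop at $\sigma_1$ on $\mathcal B$, where the FDP is $1$, and at $n$ otherwise. Since $\{R_m=0\}$ is disjoint from $\mathcal B$, Lemma~\ref{lem:fdp} gives
\[
\alpha\ge\PP(\mathcal B)+\alpha\{1-\PP(\mathcal B)\}+(t-\alpha)\frac mnq-\frac2{ny}(\Loss_n+3\sqrt n).
\]
Rearranging, we obtain
\[
\frac2y(\Loss_n+3\sqrt n)\ge(1-\alpha)nx\,(3/4-q)_++(t-\alpha)mq.
\]
If $q\le1/2$, the first term is at least $(1-\alpha)nx/4$. Otherwise the second is at least $(t-\alpha)m/2$. This proves the lower bound.

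\emph{Upper bound: the filter.} Fix $\eta$ with $\lambda_0<(1-4\eta)\alpha$, and put
\[
\delta=1/n,\qquad a=\alpha-\delta,\qquad M=\lceil(b_0+1)/a\rceil=O(\log n),\qquad Q=\{z:\lambda(z)\le\varepsilon_n\}.
\]
The filter begins with a probation period, in which it ignores records outside $Q$. If $Z_j\in Q$ and $L_j=1$, it rejects with probability $\alpha/\bar r$. If $Z_j\in Q$ and $L_j=0$, it quits and never rejects again. After $M$ discoveries, probation is complete, and the filter runs a guarded account with parameters $(a,\delta)$ and $\hat p_j=p$.

\emph{Validity.} Take any sequential stream. Start a process at $\alpha$ and freeze it at the first of three events. It jumps to $1$ at a false discovery during probation, jumps to $0$ if the filter quits, and stays at $\alpha$ if probation is completed without error. An alternative cannot increase it. A null with record in $Q$ leads to a conditional mean of at most
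\[
\frac{\bar r}{1+\bar r}\Bigl(\frac\alpha{\bar r}+\alpha\Bigr)=\alpha.
\]
The process is thus a bounded supermartingale, and
\[
\PP\{\text{an error during probation}\}+\alpha\,\PP\{\text{completion without error}\}\le\alpha.
\]
After completion without error, Lemma~\ref{lem:guard} and $aM\ge b_0+1$ bound the conditional mean of $\sup_k\FDP_k$ by $a+\delta=\alpha$. Outside the two displayed events, no false discovery is ever made. Hence $\EE\sup_k\FDP_k\le\alpha$.

\emph{Loss.} On the i.i.d.\ stream, a probation step yields a discovery with probability $\alpha G(\varepsilon_n)/\bar r$. It causes the filter to quit with probability $\EE[\one_Q\,p\lambda/r]\le\bar r\varepsilon_nG(\varepsilon_n)$. The overall probability of quitting is therefore at most $M\bar r^2\varepsilon_n/\alpha$. The expected length of probation is at most
\[
\frac{M\bar r}{\alpha G(\varepsilon_n)}\le\frac{M\bar r\,n\varepsilon_n}\alpha.
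\]
Together, quitting and probation contribute $O(n\varepsilon_n\log n)$ to the loss.

For large $n$, $\Gamma((1-4\eta)a)$ is bounded away from zero. Condition on the completion time and apply Lemmas~\ref{lem:growth} and~\ref{lem:guard}. Over the remaining steps, the guarded account loses $O(\sqrt n\log n)$ discoveries relative to the rate $\rho(a)$. Finally, $\rho(\alpha)-\rho(a)=O(1/n)$ by~\eqref{eq:cont}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:gauss}]
The ratio of the densities of $|Y|$ and $|\tilde Y|$ is
\[
k(z)=\varpi+(1-\varpi)\ee^{-\beta^2/2}\cosh(\beta z),
\]
which increases on $(0,\infty)$. Let $\bar k(z)=\PP\{|Y|\le z\}/\PP\{|\tilde Y|\le z\}$. This is a weighted average of $k$ over $(0,z)$ that increases to $1$, so $k(0)\le\bar k(z)\le1\wedge k(z)$. A direct calculation gives $\lambda(z)=\bar k(z)/k(z)$. Thus $\lambda\le1$, $\lambda(z)\asymp\ee^{-\beta z}$ and $\lambda_0=0$. Also $\EE[L\lambda]=\PP\{L=0\}\ge\varpi/2>\alpha$, so Theorem~\ref{thm:rate} applies.

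As $x\downarrow0$, the set $\{\lambda\le x\}$ lies between two half-lines that start at $\beta^{-1}\log(1/x)+O(1)$. Gaussian tail bounds give
\[
\log G(x)=-(1+o(1))\frac{\log^2(1/x)}{2\beta^2}.
\]
It follows that $\log(1/\varepsilon_n)=(\beta+o(1))\sqrt{2\log n}$. The factor $\log n$ and the $\sqrt n$ terms of Theorem~\ref{thm:rate} are absorbed in the $o(1)$. The last claim is Theorem~\ref{thm:power}(1) with $e_j=0$.
\end{proof}

\end{document}
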